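# Transfer Learning Without Accurate Source Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-source transfer learning when the target response resembles a linear combination of source responses. The excess risk bound of Zhang, Wilkins-Reeves, Lee and Hofleitner (2026) for this model contains the error of a generative model for every source. We determine how much of that error is necessary. For squared loss and a convex class, none of it is: we prove a fast-rate oracle inequality that needs no accurate generator and no smoothness of the sources. A lower bound matches it up to constants, jointly in the dimension, the sample sizes, the number of sources, the transfer bias, and the generator and weight errors. For every Lipschitz loss, we identify the excess risk that $K\ge2$ generators with error $\epsilon$ leave when data are unlimited. It vanishes exactly when loss differences are affine in the response. It has order $\epsilon^2$ for all other smooth losses, and order $\min\{K\epsilon^2,\epsilon\}$ for quantile losses.

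## 1 Introduction

Labels are often plentiful in several related domains and scarce in the domain where predictions are needed. Suppose that we have $n_k$ independent pairs $(X_i^{(k)},Y_i^{(k)})$ from each source law $P^{(k)}$, $k=1,\dots,K$, and a small sample from a target law $P^{(0)}$. Given a loss $\ell$ and a class $\mathcal F$, let $R(f)=\mathbb E\,\ell(Y^{(0)},f(X^{(0)}))$, and let $f^{(0)}$ minimize $R$ over $\mathcal F$. We seek $f\in\mathcal F$ with small excess risk $\mathcal E(f)=R(f)-R(f^{(0)})$.

Zhang et al. (2026) allow both the covariate law and the conditional response law to change across domains. They approximate $P^{(0)}(\cdot|x)$ by the law $G_\beta(\cdot|x)$ of $\beta_0+\sum_k\beta_kY_k$, where the $Y_k\sim P^{(k)}(\cdot|x)$ are independent. Their method fits a generator to each source, calibrates $\beta$ by conditional quantile matching, and trains a weighted empirical risk minimizer (ERM) on generated labels.

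Their main result, Theorem 3.4, combines with their calibration bound, Theorem 3.5, to give
$$
\mathcal E\lesssim \mathrm{Rad}^{\rm pool}_N(\mathcal F)+\frac1{\sqrt N}+\sum_{k=1}^K\pi_k\omega_k+\Big(\Delta_*+\xi+\frac{K\log n_0}{n_0}\Big)^{p}. \tag{1}
$$
This holds at fixed confidence, apart from optimization and Monte Carlo errors. The exponent is $p=1$ for squared loss with convex $\mathcal F$, and $p=1/2$ otherwise. Here $N$ is the pooled sample size, $\pi_k=n_k/N$, $\omega_k$ is an importance weight error, $\Delta_*$ is the transfer bias, and $\xi$ is the sum of the generator errors.

The term $\xi$ is the main obstacle. It requires $K$ entire conditional distributions to be learned uniformly in $x$, even when $\mathcal F$ is a small linear class. Under boundedness alone, no amount of source data guarantees this. Our contributions are as follows.

1. **Methodology:** In Section 2 we put the observed source responses into the training objective. We then calibrate in a distance that sees only what $\mathcal F$ can express.

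2. **Upper bounds:** Theorem 3.3 removes $\xi$ for squared loss and sharpens every other term of (1). Theorem 3.6 treats general losses, and for convex ones it leaves only pairwise products of generator errors. Up to constants, neither theorem is ever worse than (1).

3. **Optimality:** Theorem 3.5 gives the minimax rate for squared loss over a $d$-dimensional class. Theorem 3.7 determines the unavoidable effect of generator error for every Lipschitz loss.

Appendix A discusses the closest earlier work and the ideas that we borrow.

### 1.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X^{(0)})$. An unlabeled $X$ has law $P_X^{(0)}$. For independent random signs $\sigma_i$ and independent copies $X_i$ of $X$, let
$$\mathrm{Rad}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(X_i)\Big|.$$
The quantity $\mathrm{Rad}_N^{\rm pool}$ uses the pooled covariates instead.

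For a difference $\nu$ of two probability laws, the Cramér norm is given by $\|\nu\|_C^2=\int\nu((-\infty,y])^2dy$. If both laws live on $[-c,c]$ and $\varphi$ is 1-Lipschitz, then integration by parts and Cauchy–Schwarz give
$$\Big|\int\varphi\,d\nu\Big|\le\sqrt{2c}\,\|\nu\|_C. \tag{2}$$

Let $\hat P^{(k)}(\cdot|x)$ be the $k$-th generator. Define $\hat G_\beta$ like $G_\beta$, with generators in place of source laws. Let $\mu^{(k)}$ and $\hat\mu^{(k)}$ be the true and generated conditional means. Set
$$\Delta(\beta)=\mathbb E\|P^{(0)}(\cdot|X)-G_\beta(\cdot|X)\|_C^2,\qquad \epsilon_k^2=\mathbb E\|P^{(k)}(\cdot|X)-\hat P^{(k)}(\cdot|X)\|_C^2,$$
and define $\hat\Delta(\beta)$ with $\hat G_\beta$ in place of $G_\beta$. Let $\beta_*$ minimize $\Delta$ over $\Theta=\{\beta:\|\beta\|_1\le B\}$, where $B\ge1$, and put $\Delta_*=\Delta(\beta_*)$.

In (1), $\xi=\sum_k\sup_x\mathbb E_\eta|\hat g^{(k)}(x,\eta)-g^{(k)}(x,\eta)|$, where $\hat g^{(k)}$ and $g^{(k)}$ are samplers of the two laws. The squared Cramér distance is at most the Wasserstein-1 distance, so $\xi\ge\sum_k\epsilon_k^2$.

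Constants in $\lesssim$ depend only on $B$ and on the bounds $B_w,B_\ell$ below. They do not depend on $K$ or $\mathcal F$. As usual, we take minima to be attained and suprema to be measurable.

## 2 Proposed Framework

We cut the target sample into training, calibration and validation parts, each of size $n_0$. The training part is domain $0$, and $N=\sum_{k=0}^Kn_k$. Let $\hat w_k\ge0$ estimate $w_k=dP_X^{(0)}/dP_X^{(k)}$, with $\hat w_0=w_0=1$.

> **Algorithm 1: Fit, then calibrate**
>
> **Step 1:** For each coefficient vector, form the objective (3) for squared loss, or (5) for a general loss.
>
> **Step 2:** Minimize each objective over $\mathcal F$.
>
> **Step 3:** Select one minimizer using the calibration part, as in Section 2.2 or 2.3.
>
> **Step 4:** On the validation part, compare it with the ERM trained on domain $0$ alone. For squared loss, run least squares on the segment joining the two functions. For a general loss, keep the one with smaller validation risk.
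>
> **Output:** The resulting function $\hat f$.

### 2.1 Pseudo-Labels That Retain the Source Responses

Let $J=2K+1$ and $\Theta^+=\{\theta\in\mathbb R^J:\|\theta\|_1\le B\}$. Write $\theta=(\alpha_0,\dots,\alpha_K;\gamma_1,\dots,\gamma_K)$ and $\gamma_0=0$. Define
$$Z_i^{(k)}(\theta)=\alpha_0+\sum_{j=1}^K\alpha_j\hat\mu^{(j)}(X_i^{(k)})+\frac{\gamma_k}{\pi_k}Y_i^{(k)},\qquad \mu_\theta=\alpha_0+\sum_{j=1}^K\big(\alpha_j\hat\mu^{(j)}+\gamma_j\mu^{(j)}\big).$$
Each source can thus enter through its generator, its observed responses, or both. Let
$$\hat f_\theta\in\arg\min_{f\in\mathcal F}\frac1N\sum_{k=0}^K\sum_{i=1}^{n_k}\hat w_k(X_i^{(k)})\big[Z_i^{(k)}(\theta)-f(X_i^{(k)})\big]^2. \tag{3}$$

Write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the weighted empirical inner product and seminorm in (3). Put $L_\theta(u)=\langle Z(\theta),u\rangle_N$. With true weights, $L_\theta(u)$ is unbiased for $\langle\mu_\theta,u\rangle$, although $\mu_\theta$ itself may be impossible to estimate.

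### 2.2 Calibration in the Geometry of the Class

Let $\mathcal U=\mathcal F-\mathcal F$. For a linear functional $L$ on the span of $\mathcal U$, define
$$D(L)^2=\sup_{u\in\mathcal U}\{2L(u)-\|u\|_N^2\},\qquad D(\theta,\theta')=D(L_\theta-L_{\theta'}). \tag{4}$$
Thus $D(\theta,\theta')^2$ is the squared error removed by regressing $Z(\theta)-Z(\theta')$ on $\mathcal U$. Lemma B.3 shows that $D$ is a pseudometric when $\mathcal F$ is convex.

For each nonempty set $S$ of coordinates, put
$$\rho_S^2=\kappa|S|\log(eJ/|S|)/n_0,\qquad \kappa=40000.$$
Among the vectors of $\Theta^+$ supported in $S$, choose a maximal set whose pairwise distances exceed $\rho_S$. Its members are *candidates*, each with radius $\rho(\vartheta)=\rho_S$. Candidates from different sets $S$ are treated as distinct.

For each unordered pair of candidates, fix a witness $u\in\mathcal U$ satisfying
$$2|L_\vartheta(u)-L_{\vartheta'}(u)|-\|u\|_N^2\ge D(\vartheta,\vartheta')^2/2.$$
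Let $\tilde L(u)$ be the average of $Yu(X)$ over the calibration part. We say that $\vartheta'$ *beats* $\vartheta$ if $|\tilde L(u)-L_{\vartheta'}(u)|\le|\tilde L(u)-L_\vartheta(u)|$. Step 3 selects $\hat f_{\hat\theta}$, where $\hat\theta$ is a candidate minimizing
$$T(\vartheta)=\max\Big(\{\rho(\vartheta)\}\cup\{D(\vartheta,\vartheta'):\vartheta'\text{ beats }\vartheta,\ \rho(\vartheta')\le D(\vartheta,\vartheta')\}\Big).$$
This rule needs no knowledge of the transfer bias, the nuisance errors, the complexity of $\mathcal F$, or the confidence level.

### 2.3 Response Swapping for General Losses

At each training covariate $X_i^{(k)}$, independently draw one response from every generator. Collect these draws, after a leading $1$, in $\hat V_i^{(k)}\in\mathbb R^{K+1}$. For $k\ge1$, form $\check V_i^{(k)}$ by replacing the $k$-th generated response with the observed $Y_i^{(k)}$. For $\iota\in\{0,1\}$, define
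$$
\begin{aligned}
\hat R^\iota_\beta(f)={}&\frac1N\sum_{k=0}^K\sum_i\hat w_k(X_i^{(k)})\,\ell\big(\beta^T\hat V_i^{(k)},f(X_i^{(k)})\big)\\
&+\iota\sum_{k=1}^K\frac1{n_k}\sum_i\hat w_k(X_i^{(k)})\Big[\ell\big(\beta^T\check V_i^{(k)},f(X_i^{(k)})\big)-\ell\big(\beta^T\hat V_i^{(k)},f(X_i^{(k)})\big)\Big].
\end{aligned}\tag{5}
$$
We minimize (5) for both values of $\iota$ and every $\beta\in\Theta\cap n_0^{-2}\mathbb Z^{K+1}$. Step 3 selects the minimizer with the smallest empirical risk on the calibration part.

## 3 Theoretical Analysis

### 3.1 Assumptions

**Assumption 3.1.** Responses, generated responses and members of $\mathcal F$ take values in $[-1,1]$, and $w_k\le B_w$. The generators are independent of all the samples above and are treated as fixed. The estimated weights may use the training data, but not the calibration or validation parts.

**Assumption 3.2.** On $[-B,B]\times[-1,1]$, the loss is bounded by $B_\ell$ and is $B_\ell$-Lipschitz in each argument.

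After rescaling, these are the boundedness, overlap and sample-splitting conditions behind (1). We do not need a symmetric loss, or weights that are independent of the training data. The weight errors are
$$\omega_k=\frac1{n_k}\sum_i|\hat w_k-w_k|(X_i^{(k)}),\qquad h_k^2=\frac1{n_k}\sum_i\big(\sqrt{\hat w_k}-\sqrt{w_k}\big)^2(X_i^{(k)})\le\omega_k.$$
Throughout, $\delta\in(0,1)$ and $t=\log(2/\delta)$.

### 3.2 Excess Risk Under Squared Loss

We measure complexity by an offset Rademacher average (Liang et al., 2015):
$$r_n=\mathbb E\sup_{u\in\mathcal U}\Big\{\frac1n\sum_{i=1}^n\sigma_iu(X_i)-\|u\|^2\Big\}\le2\,\mathrm{Rad}_n(\mathcal F).$$
Leave-one-out averaging shows that $r_n$ is nonincreasing. If $\mathcal U$ lies in a $d$-dimensional space, expanding in an orthonormal basis gives $r_n\le d/(4n)$.

The effective sample size of $\theta$ is
$$N_\theta=\min\Big\{N,\ \min_{k:\gamma_k\ne0}\lfloor Bn_k/|\gamma_k|\rfloor\Big\}.$$
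It is at least $m=\min_{k\ge1}n_k$, and it equals $N$ when $|\gamma_k|\le B\pi_k$ for all $k$.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds, $\ell$ is the squared loss, and $\mathcal F$ is convex. Fix $1\le s\le J$ and any $\theta\in\Theta^+$ with at most $s$ nonzero entries. With probability at least $1-\delta$,*
$$
\mathcal E(\hat f)\lesssim\underbrace{r_{N_\theta}+\frac t{N_\theta}}_{\textbf{Generalization}}+\underbrace{\sum_{k=1}^K(\pi_k+|\gamma_k|)h_k^2}_{\textbf{Weights}}+\underbrace{\|\mu_\theta-\mu^{(0)}\|^2}_{\textbf{Mean bias}}+\underbrace{\frac{s\log(eJ/s)+t}{n_0}}_{\textbf{Calibration}},
$$
*and also $\mathcal E(\hat f)\lesssim r_{n_0}+t/n_0$.*

The proof is in Appendix B.2. The estimator does not know $\theta$, so we may choose it to compare the theorem with (1).

- **Generator error.** Take $\alpha_0=\beta_{*0}$, and take $\alpha_k=0$ and $\gamma_k=\beta_{*k}$ for $k\ge1$. By (2), the mean bias is at most $2B\Delta_*$. The generators are then absent from the bound.

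- **No loss relative to (1).** Take $\gamma=0$ and let $\alpha$ minimize $\hat\Delta$. Then $N_\theta=N$, and $r_N\lesssim\mathrm{Rad}_N^{\rm pool}$ by Lemma B.1. The mean bias is at most $2B\hat\Delta(\hat\beta)$ for any calibrated $\hat\beta\in\Theta$, so (1) follows. Zhang et al. have an extra factor $(1-\pi_0)^{2p}$ on their last term. It matters only when $n_0\ge N/2$, a case covered by our target-only bound.

- **The remaining terms.** Global complexity becomes local, and the $L_1$ weight error becomes a squared Hellinger error. Only conditional means have to match. The calibration cost loses the factor $\log n_0$ and adapts to sparsity.

For example, take fixed $K$, equal source sizes, known weights, $\Delta_*=0$ and a $d$-dimensional class. Then (1) gives $\sqrt{d/m}+\xi+(\log n_0)/n_0$, while Theorem 3.3 gives $d/m+1/n_0$.

To cover arbitrarily many sources, define
$$\psi=\max_{1\le s\le K}\min\Big\{\frac1s,\ \frac{s\log(eK/s)}{n_0}\Big\}.$$
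This is the order of the convex aggregation rate for $K$ *known* functions (Tsybakov, 2003). It has order $K/n_0$ if $K\le\sqrt{n_0}$, and order $\min\{1,\sqrt{\log(eK/\sqrt{n_0})/n_0}\}$ otherwise.

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that $\epsilon_k\le\epsilon$ and, almost surely, $h_k\le h$ for all $k$. Then*
$$\mathbb E\,\mathcal E(\hat f)\lesssim\frac1{n_0}+\min\Big\{r_{n_0},\ r_N+\min\Big(\epsilon^2,r_m+\frac1m\Big)+h^2+\Delta_*+\psi\Big\}.$$

### 3.3 The Minimax Rate

Take $\mathcal X=[0,1)$, $B=1$, $B_w=2$ and $n_1=\dots=n_K=m$. An *instance* consists of laws, generators and functions $\hat w_k$ that satisfy Assumption 3.1 and
$$\Delta_*\le\Delta,\qquad\max_k\epsilon_k\le\epsilon,\qquad\max_k\sup_x\big|\sqrt{\hat w_k(x)}-\sqrt{w_k(x)}\big|\le h.$$
Let $\mathfrak M(\mathcal F,\ell)$ be the minimax expected excess risk over all instances. Estimators take values in $\mathcal F$ and see the samples, the generators and the functions $\hat w_k$.

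**Theorem 3.5.** *Let $\mathcal F_d$ be the class of $[-1,1]$-valued step functions on $d$ equal cells. For squared loss, all positive integers $d,K,m,n_0$, and all $\Delta,\epsilon,h\ge0$,*
$$\mathfrak M(\mathcal F_d,\ell)\asymp\min\Big\{1,\ \frac d{n_0},\ \frac dN+\min\Big(\epsilon^2,\frac dm\Big)+h^2+\Delta+\psi\Big\},$$
*with absolute constants. Algorithm 1 attains this rate without knowing $\Delta$, $\epsilon$ or $h$.*

Corollary 3.4 and Theorem 3.5 are proved in Appendix B.3.

### 3.4 Excess Risk Under General Losses

Let $\check G_\beta^{(k)}$ be $\hat G_\beta$ with the $k$-th generator replaced by the true source law. The two objectives in (5) correspond to
$$G_\beta^0=\hat G_\beta,\qquad G_\beta^1=\hat G_\beta+\sum_k\big(\check G_\beta^{(k)}-\hat G_\beta\big).$$
For $a,a'\in[-1,1]$, put $\varphi_{a,a'}=\ell(\cdot,a)-\ell(\cdot,a')$. The generator error left after swapping is
$$\Gamma(\beta)=\mathbb E\sup_{a,a'}\Big|\int\varphi_{a,a'}\,d(G_\beta-G_\beta^1)(\cdot|X)\Big|.$$

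We also define the *interaction modulus* of the loss:
$$\Omega_\ell(\epsilon)=\sup\Big|\iint\varphi_{a,a'}(b_0+b_1y+b_2y')\,\nu(dy)\,\nu'(dy')\Big|.$$
The supremum runs over $a,a'$, over $\|b\|_1\le B$, and over differences $\nu,\nu'$ of probability laws on $[-1,1]$ with Cramér norm at most $\epsilon$.

**Theorem 3.6.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $\mathcal F$ be arbitrary and fix $\beta\in\Theta$. With probability at least $1-\delta$,*
$$
\begin{aligned}
\mathcal E(\hat f)\lesssim{}&\mathrm{Rad}_N(\mathcal F)+\sum_k\pi_k\omega_k+\sqrt{\frac{K\log(2n_0)+t}{n_0}}\\
&+\min\Big\{\sqrt{\hat\Delta(\beta)},\ \sqrt{\Delta(\beta)}+\Gamma(\beta)+\sum_{k\ge1:\,\beta_k\ne0}\Big(\mathrm{Rad}_{n_k}(\mathcal F)+\omega_k+\sqrt{t/n_k}\Big)\Big\},
\end{aligned}
$$
*and also $\mathcal E(\hat f)\lesssim\mathrm{Rad}_{n_0}(\mathcal F)+\sqrt{t/n_0}$. Moreover, with $j,k$ ranging over $1,\dots,K$:*

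*(a) $\Gamma(\beta)\lesssim\min_j\sum_{k\ne j}|\beta_k|\epsilon_k$, and $\Gamma(\beta)\le K^2\Omega_\ell(\epsilon)$ for every positive $\epsilon\ge\max_k\epsilon_k$.*

*(b) If $\ell(y,a)$ is convex in $y$, then $\Gamma(\beta)\lesssim\sum_{j<k}\sqrt{|\beta_j\beta_k|}\,\epsilon_j\epsilon_k$.*

*(c) If $\partial_y\ell(y,a)$ is $B_\ell$-Lipschitz in $y$, then $\Gamma(\beta)\lesssim\sum_{j<k}|\beta_j\beta_k|\,\epsilon_j\epsilon_k$.*

The proof is in Appendix B.4. The first branch of the minimum recovers (1). The second replaces $\sqrt\xi\ge(\sum_k\epsilon_k^2)^{1/2}$ by $\Gamma(\beta)$ and by terms that do not involve the generators. In particular, $\Gamma(\beta)=0$ if only one generator is wrong, however wrong it is.

### 3.5 When Are Generators Necessary?

In the setting of Section 3.3, take $\Delta=h=0$ and define the *error floor*
$$\mathfrak F_\ell(K,\epsilon)=\lim_{n_0\to\infty}\ \sup_{\mathcal F\text{ finite}}\ \lim_{m\to\infty}\mathfrak M(\mathcal F,\ell).$$
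The limits exist by monotonicity. The floor is the risk that remains when source data are unlimited and the target sample suffices to calibrate $\beta$, but not to learn $\mathcal F$ alone.

**Theorem 3.7.** *Suppose that Assumption 3.2 holds and $0<\epsilon\le1$. Then $\mathfrak F_\ell(1,\epsilon)=0$. For $K\ge2$,*
$$\Omega_\ell(\epsilon)/16\le\mathfrak F_\ell(K,\epsilon)\lesssim\min\{K^2\Omega_\ell(\epsilon),\ \epsilon\},$$
*and the following statements hold uniformly in $K\ge2$.*

*(a) The floor is zero if every $\varphi_{a,a'}$ is affine on $[-1,1]$. Otherwise it is at least $c_\ell\epsilon^2$, where $c_\ell>0$ depends only on the loss.*

*(b) If $\partial_y\ell$ is $B_\ell$-Lipschitz in $y$, the floor is $\lesssim\epsilon^2$.*

*(c) For the absolute loss and every quantile loss, the floor is $\asymp\min\{K\epsilon^2,\epsilon\}$.*

*(d) For each $\epsilon$, some symmetric loss with $B_\ell=1$ has floor $\asymp\epsilon$.*

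The proof is in Appendix B.5. For fixed $K\ge2$, the floor of every loss therefore has order $\Omega_\ell(\epsilon)$, and response swapping attains it.

## 4 Discussion

Whether source generators are needed depends on the loss. When loss differences are affine in the response, as for Bregman losses, separate source samples can replace them. Every other loss depends on how two sources behave at the same covariate. Separate samples need not reveal this, and $\Omega_\ell$ measures the cost.

Our results are statistical. The searches over coefficients can take time exponential in $K$, the constant $\kappa$ is not optimized, and we report no experiments. The lower bounds concern $\mathcal F$-valued estimators and impose no smoothness in $x$. For general losses we prove that the generator term is optimal, but we make no such claim for the factor $\log n_0$, which (1) also contains.

## References

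- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2026). The fundamental limits of structure-agnostic functional estimation. *Statistical Science* 41.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
- Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Foster, D. J., and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.
- Hanneke, S., and Kpotufe, S. (2024). Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.
- Klein, T., and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
- Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
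- Li, S., and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* 110.
- Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Mansour, Y., Mohri, M., Ro, J., Suresh, A. T., and Wu, K. (2021). A theory of multiple-source adaptation with limited target labeled data. *AISTATS*.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.
- Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, Z., Bühlmann, P., and Guo, Z. (2023). Distributionally robust learning for multi-source unsupervised domain adaptation. arXiv:2309.02211.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
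- Zhang, Y., Wilkins-Reeves, S., Lee, W., and Hofleitner, A. (2026). Transfer learning through conditional quantile matching. arXiv:2602.02358.
- Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

## A Other Related Work

**Multi-source transfer:** The closest algorithm is that of Mansour et al. (2021). They fit one predictor per mixture of the sources and select among them on target data, at a cost of $\tilde O(\sqrt{K/n_0})$. We take this order of operations from them, along with the grid search of Section 2.3. Their target is approximately a mixture of joint laws, so the risk is linear in the source laws. Ours is a convolution of conditional laws, which is why generators and their interactions arise.

Wang et al. (2023) correct the bias of aggregation weights, but their predictor still combines fitted source regressions. Zhou (2026) studies regression aided by a fixed predictor, without source labels. Hanneke and Kpotufe (2024) describe single-source transfer through moduli relating excess risks. To our knowledge, earlier work neither removes the generator error in the present model nor determines when this is possible.

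**Testing and aggregation:** Section 2.2 uses the T-estimator scheme of Birgé (2006), with witnesses in the spirit of Yatracos (1985). Criteria of the form (4) appear in conditional moment estimation (Dikkala et al., 2020). The segment in Step 4 follows Audibert (2007), and the sparsification in Appendix B.3 is Maurey's argument. Our addition is that the observable distance (4) has low local dimension, supports exponentially accurate tests, and controls excess risk.

**Debiasing:** Objective (5) is a one-step correction of the kind used in data fusion (Li and Luedtke, 2023) and orthogonal learning (Foster and Syrgkanis, 2023). Our minimax formulation with fixed pilot estimates follows Balakrishnan et al. (2026). The correlated signs in Appendix B.5 adapt a device of Robins et al. (2009).

## B Proofs

Besides symmetrization and the inequalities of Hoeffding, Bernstein and McDiarmid, we use three published results.

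- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). Applying $c$-Lipschitz maps that vanish at $0$ to the coordinates multiplies a Rademacher average by at most $2c$.
- **Talagrand's inequality** (Klein and Rio, 2005, Theorem 1.1). Let $W=\sup_u|\sum_iW_i(u)|$. Suppose the summands are independent, centered and bounded by $b$, with total variance at most $v$ for every $u$. Then $W\le C(\mathbb EW+\sqrt{vz}+bz)$ with probability at least $1-e^{-z}$, where $C$ is absolute.
- **Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Suppose laws indexed by $\{\pm1\}^q$ have squared Hellinger distance at most $1$ between neighbors. Then every estimator has worst-case expected Hamming error at least $cq$, where $c>0$ is absolute.

Inside sums over $(k,i)$, functions are evaluated at $X_i^{(k)}$.

### B.1 Auxiliary Lemmas

For an integer $n\ge1$, call $c_0,\dots,c_K\ge0$ *$(n,A)$-admissible* if $\max_kc_k\le A/n$ and $\sum_kn_kc_k\le A$.

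**Lemma B.1.** *For admissible coefficients and any bounded class $\mathcal V$,*
$$\mathbb E\sup_{v\in\mathcal V}\Big|\sum_{k,i}c_k\sigma_{ki}w_kv\Big|\le2AB_w\mathrm{Rad}_n(\mathcal V).$$
*Also, $\mathrm{Rad}_N(\mathcal V)\le2B_w\mathrm{Rad}_N^{\rm pool}(\mathcal V)$.*

*Proof.* The function $\Phi(j)=j\,\mathrm{Rad}_j(\mathcal V)$, with $\Phi(0)=0$, is nondecreasing and subadditive. Hence $\Phi(j)\le(1+j/n)\Phi(n)$.

Keep each observation independently with probability $nc_kw_k/(AB_w)\le1$. Given which indices are kept, the kept covariates are i.i.d. from $P_X^{(0)}$. Their number $M$ has mean at most $n$. By Jensen's inequality, the expectation in the lemma is at most
$$(AB_w/n)\,\mathbb E\Phi(M)\le2AB_w\Phi(n)/n.$$

For the second claim, keep observations with probability $w_k/B_w$, so that $\mathbb EM=N/B_w$. Deleting terms cannot increase an unnormalized Rademacher average, and $\Phi(M)\ge M\Phi(N)/(2N)$. Thus $N\,\mathrm{Rad}_N^{\rm pool}\ge\Phi(N)/(2B_w)$. ∎

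In the next two lemmas $\mathcal F$ is convex. Then $\mathcal U$ is convex and symmetric, and its members are bounded by $2$.

**Lemma B.2.** *Take admissible coefficients. Suppose that either $g_k(x,y,v)=v^2$ for all $k$, or $g_k(x,y,v)=a_k(x,y)v$ with $|a_k|\le A$ for all $k$. Let $W(u)$ be the sum $\sum_{k,i}c_kw_k\,g_k(X_i^{(k)},Y_i^{(k)},u)$ minus its mean. For $z>0$, with probability at least $1-e^{-z}$,*
$$|W(u)|\le\|u\|^2/32+C(r_n+z/n)\qquad\text{for all }u\in\mathcal U,$$
*where $C$ depends only on $A$ and $B_w$.*

*Proof.* Let $\mathcal U_q=\{u\in\mathcal U:\|u\|^2\le q\}$ and $0<\lambda\le1$. Since $\lambda\mathcal U_q\subset\mathcal U$, we have $\mathrm{Rad}_n(\mathcal U_q)\le r_n/\lambda+\lambda q$. Symmetrization, contraction and Lemma B.1 bound $\mathbb E\sup_{\mathcal U_q}|W|$ by a constant multiple of this quantity.

Each summand is bounded by $C/n$. Since $\mathbb E_{P^{(k)}}[w_k^2u^2]\le B_w\|u\|^2$ and $\sum_kn_kc_k^2\le A^2/n$, the total variance on $\mathcal U_q$ is at most $Cq/n$. Talagrand's inequality and $\sqrt{qz/n}\le\lambda q+z/(n\lambda)$ now give, for some $C_1\ge1$,
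$$\sup_{\mathcal U_q}|W|\le C_1\big[\lambda q+(r_n+z/n)/\lambda\big].$$

Choose $\lambda=1/(64C_1)$ and $q=(r_n+z/n)/\lambda^2$. The right side becomes $q/32$, which settles the case $u\in\mathcal U_q$. Otherwise, put $c=\sqrt q/\|u\|<1$. As $W$ is homogeneous of degree one or two, $|W(u)|\le c^{-2}|W(cu)|\le\|u\|^2/32$. ∎

**Lemma B.3.** *The functional $D$ is symmetric and subadditive. For $u\in\mathcal U$ and $0<\lambda\le1$,*
$$2|L(u)|\le D(L)^2/\lambda+\lambda\|u\|_N^2. \tag{6}$$
*For any $\theta_0$ and $y>0$, at most $\exp(17n_0y^2/\kappa)$ candidates satisfy both $\rho(\vartheta)\le y$ and $D(\vartheta,\theta_0)\le y$. In particular, there are finitely many candidates.*

*Proof.* Symmetry follows from that of $\mathcal U$. Evaluating (4) at $\pm\lambda u$ gives (6). Adding (6) for $(L,\lambda)$ and for $(L',1-\lambda)$ gives
$$D(L+L')^2\le D(L)^2/\lambda+D(L')^2/(1-\lambda).$$
The infimum over $\lambda\in(0,1)$ is $(D(L)+D(L'))^2$, which proves subadditivity.

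Fix $S$ with $\rho_S\le y$. The functionals $L_\theta$, with $\theta\in\mathbb R^J$ supported in $S$, form a space of dimension at most $|S|$. On this space, $D^2$ is finite and convex, and it vanishes at $0$. So $\mathcal B(r)=\{L:D(L)\le r\}$ is a symmetric convex neighborhood of $0$, and it is bounded by (6). Convexity also gives $D(\lambda L)^2\le\lambda D(L)^2$ for $0\le\lambda\le1$. Therefore
$$\mathcal B(2y)\subset(16y^2/\rho_S^2)\,\mathcal B(\rho_S/2).$$

The candidates from $S$ within distance $y$ of $\theta_0$ lie within $2y$ of one another. The translates of $\mathcal B(\rho_S/2)$ centered at them are disjoint. Comparing volumes bounds their number by
$$(1+16y^2/\rho_S^2)^{|S|}\le\exp(16n_0y^2/\kappa).$$

Let $s$ be the largest size of a set with $\rho_S\le y$. There are at most $(eJ/s)^s\le\exp(n_0y^2/\kappa)$ such sets, which proves the count. Finiteness follows because $\Theta^+$ has finite diameter. ∎

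### B.2 Proof of Theorem 3.3

Write $L^*(u)=\langle\mu^{(0)},u\rangle$ and $b=\|\mu_\theta-\mu^{(0)}\|$. It suffices to prove the bounds with failure probability at most a fixed multiple of $\delta$.

**Step 1: Training error.** Put $n=N_\theta$, $A=1+B$ and $c_k=1/N+|\gamma_k|/n_k$. Both $(c_k)$ and the constant sequence $1/N$ are $(n,A)$-admissible. Moreover, $|Z_i^{(k)}(\theta)|/N\le Bc_k$. We may therefore apply Lemma B.2, with $z=t$, to the four sums
$$\frac1N\sum w_ku^2,\qquad\frac1N\sum w_kf^{(0)}u,\qquad\frac1N\sum w_kZ(\theta)u,\qquad\sum c_kw_ku^2.$$
The first three have means $\|u\|^2$, $\langle f^{(0)},u\rangle$ and $\langle\mu_\theta,u\rangle$. The fourth has mean at most $A\|u\|^2$.

Replacing $w_k$ by $\hat w_k$ changes each of the first three sums by at most $2B\sum c_k|\hat w_k-w_k||u|$. Put $\zeta_k=\sqrt{\hat w_k}-\sqrt{w_k}$. For any $\lambda>0$, pointwise,
$$|\hat w_k-w_k||u|\le\big(2\sqrt{w_k}|\zeta_k|+\zeta_k^2\big)|u|\le\lambda w_ku^2+(1/\lambda+2)\zeta_k^2.$$
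Take $\lambda=1/[64B(A+1)]$ and use the bound on the fourth sum. We obtain, for all $u\in\mathcal U$,
$$\max\Big\{\big|\|u\|_N^2-\|u\|^2\big|,\ \big|\langle f^{(0)},u\rangle_N-\langle f^{(0)},u\rangle\big|,\ \big|L_\theta(u)-\langle\mu_\theta,u\rangle\big|\Big\}\le\frac{\|u\|^2}{16}+\eta, \tag{7}$$
where $\eta=C[r_n+t/n+\sum_k(\pi_k+|\gamma_k|)h_k^2]$.

From now on, condition on training data and weights for which (7) holds. Then
$$D(L_\theta-L^*)^2\le\sup_u\Big\{2b\|u\|-\tfrac{13}{16}\|u\|^2\Big\}+3\eta\le2b^2+3\eta. \tag{8}$$

**Step 2: The distance controls excess risk.** Take any $\vartheta\in\Theta^+$ and put $u=\hat f_\vartheta-f^{(0)}$. First-order optimality over the convex class, for $R$ and for (3), gives
$$\|u\|^2\le\mathcal E(\hat f_\vartheta),\qquad\|u\|_N^2+\langle f^{(0)},u\rangle_N\le L_\vartheta(u).$$
Consequently,
$$
\begin{aligned}
\mathcal E(\hat f_\vartheta)&=\|u\|^2+2\langle f^{(0)},u\rangle-2L^*(u)\\
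&\le\big[2(L_\vartheta-L^*)(u)-\|u\|_N^2\big]+\big[\|u\|^2-\|u\|_N^2\big]+2\big[\langle f^{(0)},u\rangle-\langle f^{(0)},u\rangle_N\big]\\
&\le D(L_\vartheta-L^*)^2+\tfrac3{16}\mathcal E(\hat f_\vartheta)+3\eta.
\end{aligned}
$$
Thus, simultaneously for all $\vartheta$,
$$\mathcal E(\hat f_\vartheta)\le2D(L_\vartheta-L^*)^2+4\eta. \tag{9}$$

**Step 3: One comparison.** Choose $S$ of size $s$ containing the support of $\theta$. By maximality, some candidate $\theta_0$ from $S$ has $D(\theta_0,\theta)\le\rho_S$. By (8),
$$e_0:=D(L_{\theta_0}-L^*)\le\rho_S+\sqrt{2b^2+3\eta}.$$
Define
$$y_0^2=\max\{\rho_S^2,\ 128e_0^2,\ 4\eta,\ 1120\log(8/\delta)/n_0\}.$$

Consider a candidate $\vartheta$ with $y=D(\vartheta,\theta_0)>y_0$. Let $u$ be the witness of the pair, and put $g=|L_\vartheta(u)-L_{\theta_0}(u)|$. Then $g\ge y^2/4+\|u\|_N^2/2$. Inequality (6) with $\lambda=1/8$, together with (7), yields
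$$|(L_{\theta_0}-L^*)(u)|\le4e_0^2+\frac{\|u\|_N^2}{16}\le\frac g4,\qquad\|u\|^2\le\frac{16}{15}\big(\|u\|_N^2+\eta\big)\le4g.$$

If $\vartheta$ beats $\theta_0$, then $|\tilde L(u)-L_{\theta_0}(u)|\ge g/2$, and hence $|\tilde L(u)-L^*(u)|\ge g/4$. The difference $\tilde L(u)-L^*(u)$ is an average of $n_0$ independent centered variables. Each is bounded by $4$ and has variance at most $4g$. By Bernstein's inequality,
$$\mathbb P(\vartheta\text{ beats }\theta_0)\le2e^{-n_0g/140}\le2e^{-n_0y^2/560}.$$

**Step 4: All comparisons.** For $j\ge1$, consider the candidates with $jy_0^2<D(\vartheta,\theta_0)^2\le(j+1)y_0^2$ and $\rho(\vartheta)\le D(\vartheta,\theta_0)$. By Lemma B.3, their number is at most
$$\exp(34jn_0y_0^2/\kappa)\le\exp(jn_0y_0^2/1120).$$
A union bound gives $\mathbb P(T(\theta_0)>y_0)\le2\sum_{j\ge1}(\delta/8)^j\le\delta$.

Suppose that $T(\theta_0)\le y_0$. Then $T(\hat\theta)\le y_0$, so both candidates have radius at most $y_0$. One of them beats the other. If their distance exceeded $y_0$, the beaten one would have $T>y_0$, a contradiction. Hence $D(L_{\hat\theta}-L^*)\le y_0+e_0$, and (9) gives
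$$\mathcal E(\hat f_{\hat\theta})\lesssim\eta+b^2+\rho_S^2+t/n_0.$$

**Step 5: Validation.** Steps 1 and 2 also apply to ordinary least squares on $n_0$ target observations. Use a single domain, unit weights, labels $Y_i^{(0)}$ and $b=0$. This bounds the excess risk of the target-only ERM by $C(r_{n_0}+t/n_0)$.

Finally, apply the same bound to the segment in Step 4 of Algorithm 1, whose difference class has dimension at most one. It shows that $R(\hat f)$ exceeds the risk of the better endpoint by at most $Ct/n_0$. Both claims follow. ∎

### B.3 Proofs of Corollary 3.4 and Theorem 3.5

**Proof of Corollary 3.4.** Consider the two vectors with intercept $\beta_{*0}$ that place $(\beta_{*k})_{k\ge1}$ in $\gamma$ and in $\alpha$, respectively. By (2), the first has mean bias $\lesssim\Delta_*$, and its effective sample size is at least $m$. The second has mean bias $\lesssim\Delta_*+\epsilon^2$ and effective sample size $N$.

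Either vector $\theta$, if nonzero, can be sparsified. Average $s$ independent draws of $\|\theta\|_1\operatorname{sign}(\theta_j)\mathbf e_j$, where $j$ has probability $|\theta_j|/\|\theta\|_1$. The average $\tilde\theta$ lies in $\Theta^+$, is $s$-sparse, and is supported within the support of $\theta$. It therefore retains the stated bound on the effective sample size. Also $\mathbb E\|\mu_{\tilde\theta}-\mu_\theta\|^2\le B^2/s$, so some realization meets this bound.

Let $s\le K$ be the largest positive integer with $s\log(eK/s)/n_0\le1/s$.

- If there is no such integer, then $\psi=1$, and the bound involving $\psi$ is trivial.
- If $s=K$, use $\theta$ itself, at calibration cost $J/n_0\lesssim\psi$.
- Otherwise $\psi\ge\max\{s\log(eK/s)/n_0,\,1/(s+1)\}$, and we use $\tilde\theta$.

Integrating the tail bounds of Theorem 3.3 completes the proof. ∎

**Proof of Theorem 3.5.** The upper bound follows from Corollary 3.4, since $r_n\le d/(4n)$, $\psi\ge1/n_0$ and $\mathcal E\le4$.

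For the lower bound, it suffices to treat each of the five summands separately, capped at $\min\{1,d/n_0\}$. In each family below, $\hat w_k=1$ and the generators do not depend on the unknown signs.

Let $\chi$ equal $1$ on the left half of every cell and $-1$ on the right half. Let $\sigma(x)=\sigma_j\in\{\pm1\}$ on cell $j$, and let $b\le1/2$. Unless stated otherwise, covariates are uniform, and responses and generators are fair signs. In the first four families, $\beta$ puts weight one on source 1.

1. **Generator term.** In source 1 and in the target, let $Y\in\{\pm1\}$ have conditional mean $b\sigma(x)$. Then $\Delta_*=0$ and $\epsilon_1^2=b^2/2$. Take $b^2=c\min\{1,\epsilon^2,d/(m+n_0)\}$.

2. **Transfer bias.** Make the same change in the target only, so that $\Delta_*\le b^2/2$. Take $b^2=c\min\{1,\Delta,d/n_0\}$.

3. **Pooled sample size.** In every domain, let $Y=\chi(X)$, use exact generators, and give $X$ the density $1+b\sigma\chi$. Take $b^2=c\min\{1,d/N\}$.

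4. **Weight error.** Use family 3, but with uniform source covariates. Then $w_k\le2$ and $|\sqrt{w_k}-1|\le b$. Take $b^2=c\min\{1,h^2,d/n_0\}$.

In all four families, $\mathcal E(f)=d^{-1}\sum_j(f_j-b\sigma_j)^2$, where $f_j$ is the value of $f$ on cell $j$. Flipping one sign changes the law of each informative observation by $O(b^2/d)$ in squared Hellinger distance. For a small absolute $c$, Assouad's lemma gives risk $\gtrsim b^2$.

**The term $\psi$.** Suppose that $K\ge3$. Let $s$ be a power of two and let $q\ge1$ be an integer, with $sq\le d$ and $s2^q\le K-1$. In every domain, let $X$ be uniform on $sq$ cells, indexed by $(j,l)\in[s]\times[q]$. Let $H$ be an $s\times s$ Hadamard matrix.

For each $i\in[s]$ and $\tau\in\{\pm1\}^q$, give one source the deterministic response $v_{i,\tau}$, equal to $H_{ij}\tau_l$ on cell $(j,l)$. Give one further source a response $W$ that is independent of $X$, with density $\cos^2(\pi y/2)$ on $[-1,1]$. All generators are exact. For $\sigma\in\{\pm1\}^{s\times q}$ with rows $\sigma_i$, set
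$$Y^{(0)}=\frac W2+a\sum_{i=1}^sv_{i,\sigma_i}(X),\qquad a^2=\min\Big\{\frac1{4s^2},\frac{cq}{n_0}\Big\}.$$
The coefficients have $\ell_1$ norm at most one, so $\Delta_*=0$.

The function $f^{(0)}$ has coordinates $a\sigma_{il}/\sqrt q$ in the orthonormal system whose $(i,l)$ member is $\sqrt qH_{i\cdot}$ on group $l$ and zero elsewhere. Flipping one sign shifts the response by $\pm2a$ on a set of mass $1/q$. The square root of the noise density is Lipschitz on $\mathbb R$ and has bounded support. So neighbors have squared Hellinger distance $O(n_0a^2/q)$. Since $\mathcal E(f)\ge\|f-f^{(0)}\|^2$, Assouad's lemma gives risk
$$\gtrsim sa^2\asymp\min\{1/s,\ sq/n_0\}.$$

Let $s_0$ attain the maximum defining $\psi$. Choose $s$ to be the largest power of two not exceeding $\min\{s_0,d,(K-1)/2\}$, and set
$$q=\min\{\lfloor\log_2((K-1)/s)\rfloor,\ \lfloor d/s\rfloor\}.$$
Then $s\le s_0$ and $s\gtrsim\min\{s_0,d\}$. Either $sq\ge d/2$ or $q\gtrsim\log(eK/s_0)$. In both cases the risk is $\gtrsim\min\{\psi,d/n_0\}$.

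If $K\le2$, use the intercept instead and take $Y^{(0)}=W/2\pm a$ with $a^2=c/n_0$. This gives risk $\gtrsim1/n_0\gtrsim\psi$. ∎

### B.4 Proof of Theorem 3.6

Subtracting $\ell(y,0)$ from the loss changes no minimizer, no excess risk and no $\varphi_{a,a'}$. We may therefore assume $\ell(y,0)=0$ when applying contraction.

By Hoeffding's inequality and a union bound, Step 3 of Algorithm 1 costs $O(\sqrt{(K\log(2n_0)+t)/n_0})$, and Step 4 costs $O(\sqrt{t/n_0})$. The target-only claim then follows from symmetrization, contraction and McDiarmid's inequality. For the main claim, it remains to bound the risk of one candidate for each $\iota$. We may assume $K\le n_0$, since the bound is otherwise trivial.

Round $\beta$ toward zero to a grid point $\beta'$. Then $|\beta'_k|\le|\beta_k|$ and $\|\beta-\beta'\|_1\le2/n_0$. With true weights, (5) has expectation
$$R_\beta^\iota(f)=\mathbb E\int\ell(y,f(X))\,G_\beta^\iota(dy|X).$$
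If $\tilde f$ minimizes $\hat R_{\beta'}^\iota$, then
$$\mathcal E(\tilde f)\le\underbrace{2\sup_f|\hat R_{\beta'}^\iota(f)-R_\beta^\iota(f)|}_{\textbf{Term I}}+\underbrace{\Big|\mathbb E_X\int\varphi_{\tilde f(X),f^{(0)}(X)}\,d(P^{(0)}-G_\beta^\iota)(\cdot|X)\Big|}_{\textbf{Term II}}.$$

**Term I.** Rounding costs $\sup_f|R_\beta^\iota-R_{\beta'}^\iota|\lesssim K/n_0\le\sqrt{K/n_0}$. The $k$-th bracket in (5) is $O(|\beta_k|)$, and it is $2B_\ell$-Lipschitz in the prediction. Replacing the estimated weights by the true ones thus costs $O(\sum_k(\pi_k+\iota|\beta_k|)\omega_k)$.

Apply symmetrization, contraction and Lemma B.1 to the pooled sum and to each nonzero correction. The expected uniform deviation is
$$\lesssim\mathrm{Rad}_N(\mathcal F)+\iota\sum_{k\ge1:\,\beta_k\ne0}\mathrm{Rad}_{n_k}(\mathcal F).$$
McDiarmid's inequality adds $O\big(\sqrt{t/N}+\iota\sqrt{t\sum_{k\ge1}\beta_k^2/n_k}\big)$.

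**Term II.** By (2), this term is $\lesssim\sqrt{\hat\Delta(\beta)}$ when $\iota=0$. When $\iota=1$, add and subtract $G_\beta$ to bound it by $C\sqrt{\Delta(\beta)}+\Gamma(\beta)$. This proves the risk bound.

**Bounds on $\Gamma$.** Fix $x$ and $\varphi=\varphi_{a,a'}$. Let $Q_k$ and $\hat Q_k$ be the laws of $\beta_kY$ under $P^{(k)}(\cdot|x)$ and $\hat P^{(k)}(\cdot|x)$. Put
$$\nu_k=Q_k-\hat Q_k,\qquad H_k(y)=\nu_k((-\infty,y]),\qquad e_k=\|P^{(k)}(\cdot|x)-\hat P^{(k)}(\cdot|x)\|_C.$$
Then $\mathbb Ee_k^2=\epsilon_k^2$. In Lebesgue norms, $\|H_k\|_2=\sqrt{|\beta_k|}\,e_k$ and $\|H_k\|_1\le\sqrt2|\beta_k|e_k$.

Write convolution as multiplication. Telescoping twice gives
$$G_\beta-G_\beta^1=\delta_{\beta_0}\sum_{k\ge2}\nu_k\Big(\prod_{i<k}Q_i-\prod_{i<k}\hat Q_i\Big)\prod_{i>k}\hat Q_i=\sum_{j<k}\nu_j\nu_kM_{jk}, \tag{10}$$
where $M_{jk}=\delta_{\beta_0}\prod_{i<j}Q_i\prod_{i>j,\,i\ne k}\hat Q_i$. This is a probability law supported on $\{b_0:|b_0|\le B-|\beta_j|-|\beta_k|\}$.

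*(a)* In the first form of (10), $\nu_k$ is convolved with a signed measure of total variation at most $2$. Its contribution is therefore at most $4B_\ell\|H_k\|_1$. Taking expectations proves the first bound, because any source can be numbered first.

For the second bound, note that $c\nu$ is a difference of probability laws whenever $\nu$ is and $0\le c\le1$. By bilinearity, and by averaging $b_0$ over $M_{jk}$,
$$\Big|\int\varphi\,d(\nu_j\nu_kM_{jk})\Big|\le\Omega_\ell(\epsilon)\max\{1,e_j/\epsilon\}\max\{1,e_k/\epsilon\}.$$
By Cauchy–Schwarz, the right side has mean at most $2\Omega_\ell(\epsilon)$. Now sum over the pairs $j<k$.

*(b) and (c).* Extend $\varphi$ affinely beyond $[-B,B]$, keeping its end slopes. In case (b), $\varphi''$ is a signed measure of total variation at most $4B_\ell$. In case (c), it is a function bounded by $2B_\ell$.

The convolution $H_j*H_k$ is continuous and compactly supported, and its second distributional derivative is $\nu_j\nu_k$. Hence
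$$\int\varphi\,d(\nu_j\nu_kM_{jk})=\int(H_j*H_k*M_{jk})(y)\,\varphi''(dy).$$
In absolute value, this is at most $4B_\ell\|H_j\|_2\|H_k\|_2$ in case (b), and at most $2B_\ell\|H_j\|_1\|H_k\|_1$ in case (c). Both claims follow from $\mathbb E[e_je_k]\le\epsilon_j\epsilon_k$. ∎

### B.5 Proof of Theorem 3.7

**Upper bounds.** Apply Theorem 3.6 at $\beta_*$ and integrate its tail bound. For finite $\mathcal F$, the Rademacher terms vanish as $m\to\infty$, uniformly over instances. The selection term does not depend on $\mathcal F$ and vanishes as $n_0\to\infty$. Hence $\mathfrak F_\ell$ is at most a constant times the supremum of $\Gamma(\beta_*)$ over instances.

All the upper bounds now follow from parts (a)–(c) of that theorem, using $\sum_{j<k}|\beta_j\beta_k|\le1$ and $\sum_{j<k}\sqrt{|\beta_j\beta_k|}\le K$. For part (a) of Theorem 3.7, note that $\Omega_\ell=0$ when every $\varphi_{a,a'}$ is affine, because $\nu$ and $\nu'$ have total mass zero.

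**A general lower bound.** Fix $\beta\in\Theta$ and $a,a'$, and divide the sources into two groups. Give each source two laws $P_k^+$ and $P_k^-$ with $\|P_k^+-P_k^-\|_C\le\epsilon$. For signs $s,s'$, define
$$g(s,s')=\mathbb E\,\varphi_{a,a'}\Big(\beta_0+\sum_k\beta_kY_k\Big),$$
where the $Y_k$ are independent, with law $P_k^s$ in the first group and $P_k^{s'}$ in the second. We claim that
$$\mathfrak F_\ell(K,\epsilon)\ge|\Lambda|/16,\qquad\text{where }\Lambda=\sum_{s,s'}ss'g(s,s'). \tag{11}$$

Assume $\Lambda\ne0$. Use uniform covariates and $d=6n_0$ cells, with $\chi$ and $\sigma$ as in Appendix B.3. Cut each half-cell into $M$ equal blocks. On each block, let $\lambda(x)$ take the values $+1$ and $-1$ on its two halves, in an order to be randomized.

Give the first group the conditional laws $P_k^{\lambda(x)}$, and give the second group $P_k^{\lambda(x)\sigma(x)\chi(x)}$. Let the $k$-th generator be $P_k^+$ everywhere, and let the target conditional law be $G_\beta$. This is an instance with $\Delta_*=0$ and $\epsilon_k\le\epsilon$.

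For $\tau\in\{\pm1\}^d$, let $f_\tau(x)$ equal $a$ where $\tau(x)\chi(x)=1$, and $a'$ elsewhere. The class of these functions is finite and depends on neither $M$ nor $m$. We have
$$\ell(y,f_\tau(x))=\tfrac12[\ell(y,a)+\ell(y,a')]+\tfrac12\tau(x)\chi(x)\varphi_{a,a'}(y).$$
The average of $g(\lambda,\lambda\sigma\chi)$ over a block is $\frac14\sum_{s,s'}g(s,s')+\frac14\sigma\chi\Lambda$. Therefore
$$R(f_\tau)=\text{const}+\frac\Lambda{8d}\sum_j\tau_j\sigma_j,$$
and each wrong coordinate of $\tau$ costs $|\Lambda|/(4d)$.

Draw $\sigma$ and the orders within blocks independently and uniformly. As $M\to\infty$, the observed covariates fall in distinct blocks with probability tending to one. Given such covariates and $\sigma$, the responses are independent. Each response from source $k$ has law $(P_k^++P_k^-)/2$, which does not depend on $\sigma$.

At least $d/2$ cells contain none of the $3n_0$ target observations. Their signs remain uniform given all the data. Every estimator therefore gets at least $d/4$ coordinates wrong on average. Letting $M\to\infty$ proves (11).

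Taking one active source in each group, with $P_1^+-P_1^-=\nu$ and $P_2^+-P_2^-=\nu'$, gives $\mathfrak F_\ell\ge\Omega_\ell(\epsilon)/16$.

**Part (a).** Suppose that some $\varphi=\varphi_{a,a'}$ is not affine. Since it is continuous, there are $y_0$ and $b>0$ with $|y_0|+2b\le1$ and
$$\Lambda_0=\varphi(y_0+2b)-2\varphi(y_0)+\varphi(y_0-2b)\ne0.$$
Take coefficients $(y_0,b,b)$ and $\nu=\nu'=\frac\epsilon2(\delta_1-\delta_{-1})$. This gives $\Omega_\ell(\epsilon)\ge|\Lambda_0|\epsilon^2/4$.

**Part (c).** Put $q=\min\{\lfloor K/2\rfloor,\lfloor1/\epsilon\rfloor\}$. Use zero intercept and $q$ active sources in each group, each with coefficient $1/(2q)$. Let $P_k^-=\delta_0$, and let $P_k^+$ be Bernoulli with mean $\epsilon$. Their Cramér distance is $\epsilon$.

For the absolute loss, take $a=0$ and $a'=1/(2q)$. On the support of the target response, $\varphi_{a,a'}(y)=(1-2\cdot\mathbf 1\{y=0\})/(2q)$. Since $q\epsilon\le1$,
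$$|\Lambda|=\frac{[1-(1-\epsilon)^q]^2}q\ge\frac{q\epsilon^2}4\gtrsim\min\{K\epsilon^2,\epsilon\}.$$
A quantile loss is half the absolute loss plus a multiple of $y-a$, so its $\Lambda$ is half as large.

**Part (d).** Put $q=\lceil1/\epsilon\rceil$ and
$$\ell(y,a)=\frac{1-\cos(4\pi q(y-a))}{4\pi q}.$$
Let $P^+$ and $P^-$ be uniform on the points $i/(2q)$, $1\le i\le2q$, with $i$ even and odd, respectively. Their Cramér distance is at most $1/q\le\epsilon$.

Use two such sources, with coefficients $(0,\frac12,\frac12)$, and take $a=0$ and $a'=1/(4q)$. Then $g(s,s')=-ss'/(2\pi q)$, so $|\Lambda|=2/(\pi q)\ge\epsilon/\pi$. Applying (11) completes the proof. ∎
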